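# The size of an optimal rescue in impulse control of Lévy processes without fixed costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lévy process that jumps out of its domain may be brought back by an impulse before ruin is declared. We study such rescues when the cost is concave and has no fixed part.

The main case is a strictly $\alpha$-stable process $L$ with negative jumps on the half-line, with a nearly constant profit rate and cost $r^q$, $0<q<1$. Put $\gamma=\alpha\,\mathbb P(L_1<0)$. For $q<\gamma$, optimal rescues have a minimal size. For $q>\gamma$, a small deficit $y$ is answered by a move to a level $a(y)$ comparable to $y$. If $q>2\gamma$, the ratio $a(y)/y$ has an explicit limit as $y\downarrow0$. In an explicit parameter region, which contains every $q\in(\gamma,1)$ when $\gamma\ge4/5$, it has no limit for a Baire-generic profit rate in our class.

For an arbitrary Lévy process, a bounded nonnegative Lipschitz profit rate, and an unbounded concave cost with infinite slope at zero, we also construct optimal strategies whose impulses do not accumulate. This is done on Lipschitz epigraphs, from almost every starting point, and on almost every thickening of an arbitrary closed set.

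## 1 Introduction

Let a Lévy process $L$ be steered by impulses $\zeta_j$ at stopping times $\tau_j$,
$$X_t=x+L_t+\sum_{\tau_j\le t}\zeta_j .$$
The controller earns a running profit until $X$ leaves a set $S$, at time $\tau$, and pays for each impulse:
$$v(x)=\sup\ \mathbb E\Big[\int_0^\tau e^{-\rho t}f(X_t)\,dt-\sum_{\tau_j\le\tau}e^{-\rho\tau_j}c(|\zeta_j|)\Big].\tag{1.1}$$
As in Seydel [10], ruin is tested only after the impulses of the current instant have been applied. A jump out of $S$ can therefore be undone. We call this a *rescue*, and ask how far into $S$ an optimal rescue goes.

**Applications.** The standard example is a capital injection after a loss [10, Example 2.1]. With proportional costs, the familiar policy covers the deficit and no more [1]. With a fixed fee, one buys a buffer in order to postpone the next fee. Concave costs such as $c(r)=r^q$ lie between these cases.

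**Quasi-variational inequality.** The classical theory [3] describes the intervention region by $v=\mathcal Mv$, where $\mathcal Mv(x)=\sup_\zeta\{v(x+\zeta)-c(|\zeta|)\}$. The uniqueness theorem of [10] requires a function $w$ with $w-\mathcal Mw$ bounded below by a positive constant. If $c(0)=0$, there is no such $w$, and $v=\mathcal Mv$ holds everywhere. Moreover, a process of infinite activity produces arbitrarily small deficits, and infinitely many of them may be repairable at finite total cost. Even the existence of an optimal impulse strategy is then in question.

**Contribution. Literature.** Our main result, Theorem 2.3, concerns stable noise on the half-line with power costs and nearly constant profit. When $q>\gamma$, scaling suggests that a small deficit $y$ should be overcompensated by a fixed multiple $\lambda y$. We compute the only possible $\lambda$ and confirm the prediction for $q>2\gamma$. We then show that in another parameter region it is generically false. There the optimal control breaks the scale invariance shared by the noise and the cost.

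The closest work we know is that of Ma, Song, Xu and Zhang [8]. They obtain piecewise constant optimal portfolios under concave price impact without a fixed cost, in a setting without forced rescues. Our exclusion of small voluntary impulses (Lemma 3.1) is in the same spirit. Small rescues cannot be excluded, and Theorem 2.1 needs a different argument.

Christensen and Salminen [6] solve impulse problems for Hunt processes in which a fixed cost may be absent, but the restarting point is prescribed. Loeffen and Palmowski [7] find optimal positive buffers for spectrally negative processes when the proportional injection cost is higher below zero.

Three further ideas are borrowed. The supermartingale of Section 4 is a finite-difference version of the adjoint process [5]. Differentiating a monotone family of values at almost every parameter is Struwe's device [11]. Complex characteristic roots are a known source of cycles in discounted optimal growth [2].

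**Contents.** Section 2 states the results, and Section 3 provides the dynamic programming identities. Section 4 proves existence. Section 5 studies the size of the rescue. Two computations for stable processes are in the Appendix.

**Notation.** We write $S^h=\{x:\operatorname{dist}(x,S)\le h\}$, and $c'$ for the right derivative of $c$. The generator of $L$ is $\mathcal L$. Discounted terms vanish at infinite times. Constants $C$ may change from line to line.

## 2 Model and main results

Let $L$ be a Lévy process in $\mathbb R^d$ on its canonical space, with the completed natural filtration. Let $S$ be closed and non-empty. A *strategy* consists of stopping times $\tau_1\le\tau_2\le\dots\le\infty$ with $\tau_j\to\infty$ a.s., and $\mathcal F_{\tau_j}$-measurable vectors $\zeta_j$. Thus impulses may not accumulate. We put $\tau=\inf\{t\ge0:X_t\notin S\}$, discard impulses after $\tau$, and denote the expectation in (1.1) by $J$.

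**Assumption 2.1.**

- (A1) $\rho>0$, and $f\ge0$ is bounded and Lipschitz with constant $\ell$.
- (A2) $c:[0,\infty)\to[0,\infty)$ is continuous, concave and unbounded, with $c(0)=0$.
- (A3) $c'(0)=\infty$.

**Theorem 2.1 (Existence).** *Let Assumption 2.1 hold, and let $L$ be any Lévy process.*

*(i) Fix $S$ and $x$. For almost every $h>0$, the problem with domain $S^h$ has an optimal strategy from $x$.*

*(ii) Let $S$ be a closed half-line or the epigraph of a Lipschitz function. Then there is an optimal strategy from every $x\notin S$ and from almost every $x\in S$. If $c(r)=r^q$ with $0<q<1$, it can be chosen with $\mathbb E\sum_je^{-\rho\tau_j}<\infty$.*

**Assumption 2.2.**

- (S1) $d=1$ and $S=[0,\infty)$. The process $L$ is strictly $\alpha$-stable, $0<\alpha<2$, and has negative jumps.
- (S2) $c(r)=r^q$ with $0<q<1$.
- (S3) With $\bar r=(2/\rho)^{1/q}$, the profit rate belongs to
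$$\mathcal B=\big\{f:\ \|f-1\|_\infty<\tfrac12,\ \operatorname{Lip}f<\tfrac12(1-q)\rho\,\bar r^{\,q-1}\big\}.$$

We regard $\mathcal B$ as an open subset of the Banach space of bounded Lipschitz functions. Under (S1), the number $\gamma=\alpha\,\mathbb P(L_1<0)$ lies in $(0,1)$.

**Proposition 2.2 (Necessity of (A3)).** *Assume (S1), (A2), $f\equiv1$ and $c'(0)<\infty$. Then there is no optimal strategy from any $x\ge0$.*

Under Assumption 2.2, call $a\ge0$ a *target* for the deficit $y>0$ if
$$v(-y)=v(a)-(y+a)^q .$$
We write $a(y)$ for any choice of targets. For $q>\gamma$ define
$$\kappa=\frac{\sin\pi\gamma}{\sin\pi(q-\gamma)},\qquad\lambda=\kappa^{1/(1-q)} .$$
Then $\lambda<1$ exactly when $q>2\gamma$. If $\lambda>1$, define $\omega>0$ by $\sinh\pi\omega=\sqrt{\lambda^2-1}\,\sin\pi(q-\gamma)$. The oscillation condition is
$$\lambda>1\quad\text{and}\quad\omega\log\lambda-\arctan\big(\cot\pi(q-\gamma)\,\tanh\pi\omega\big)>\pi.\tag{O}$$

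**Theorem 2.3 (Size of the rescue).** *Let Assumption 2.2 hold.*

*(i) If $q<\gamma$, there is $r_0>0$ such that $y+a\ge r_0$ whenever $a$ is a target for $y$.*

*(ii) If $q>\gamma$, every small deficit has a target, and all targets satisfy $y/C\le a\le Cy$, with $C$ independent of $f\in\mathcal B$. If $a(y)/y$ converges as $y\downarrow0$, its limit is $\lambda$.*

*(iii) If $q>2\gamma$, then $a(y)/y\to\lambda$ as $y\downarrow0$.*

*(iv) If $q>\gamma$ and (O) holds, there is a dense $G_\delta$ set of $f\in\mathcal B$ for which no choice of targets makes $a(y)/y$ converge.*

*For each $\gamma$, condition (O) holds when $q-\gamma>0$ is small. If $\gamma\ge4/5$, it holds for all $q\in(\gamma,1)$.*

**Example 2.1.** For a spectrally negative process with $\alpha=5/4$ and $q=3/4$, we have $\gamma=\lambda=1/4$. Asymptotically, one injects the deficit and a quarter more. For a symmetric process with $\alpha\ge8/5$, part (iv) applies to every $q\in(\alpha/2,1)$.

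**Discussion of the assumptions.** Condition (S3) rules out interventions inside $S$, so every impulse is a rescue. We take $S$ closed so that the best point of return is attained.

The deficits produced by reflection at $0$ are the jumps of a $\gamma$-stable subordinator. Reflection therefore has locally finite cost when $q>\gamma$, and Theorem 2.1 does not follow from finiteness of the cost.

The last assertion of Theorem 2.1 implies that an added fee $k$ per impulse lowers $v(x)$ by only $O(k)$ at those starting points. With proportional costs the sensitivity can be infinite [9].

## 3 Probabilistic properties

Let $Y=x+L$ and $T=\inf\{t\ge0:Y_t\notin S\}$. Put
$$F_t=\int_0^te^{-\rho s}f(Y_s)\,ds,\qquad Z_t=F_t+e^{-\rho t}v(Y_t).$$

**Dynamic programming.** The next three facts use only (A1) and (A2). Since an impulse can be made at time zero,
$$0\le v\le\|f\|_\infty/\rho,\qquad|v(x)-v(x')|\le c(|x-x'|).\tag{3.1}$$
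Outside $S$ one must return at once or be ruined, so
$$v(x)=\max\Big\{0,\ \max_{x'\in S}\big(v(x')-c(|x'-x|)\big)\Big\},\qquad x\notin S.\tag{3.2}$$
For every stopping time $\theta\le T$,
$$v(x)\ge\mathbb EZ_\theta.\tag{3.3}$$
To see this, wait until $\theta$, jump to a nearby point of a countable dense set, and follow a nearly optimal strategy for that point.

**Postponing small impulses.** Assume also (A3). Choose $\eta>0$ with $\ell\eta\le\rho c(\eta)$. By concavity, $\ell r\le\rho c(r)$ for all $r\le\eta$.

For a strategy, put $\xi=X-Y$ and $\Sigma_t=\sum_{\tau_j\le t}c(|\zeta_j|)$. Subadditivity gives $\Sigma_t\ge c(|\xi_t|)$. The discounted cost up to time $t$ equals
$$e^{-\rho t}\Sigma_t+\rho\int_0^te^{-\rho s}\Sigma_s\,ds,$$
and $f(X_s)-\rho\Sigma_s\le f(Y_s)$ whenever $|\xi_s|\le\eta$.

Given $\mathcal F_\theta$, the impulses after a stopping time $\theta$ form a strategy for the restarted process, whose payoff is at most $v(X_\theta)$. Hence, if $|\xi_t|\le\eta$ for all $t<\theta$,
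$$J\le\mathbb E\Big[F_{\theta\wedge\tau}+e^{-\rho\theta}\big(v(Y_\theta+\xi_\theta)-c(|\xi_\theta|)\big)1_{\{\theta\le\tau\}}\Big].\tag{3.4}$$

Define
$$\mathcal M_rv(x)=\max_{|\zeta|\ge r}\{v(x+\zeta)-c(|\zeta|)\},\qquad R(x)=\max\{|\zeta|:v(x+\zeta)-c(|\zeta|)=v(x)\}.$$
Both maxima exist, and $\mathcal M_rv\le v$ is continuous. The set $I=\{R\ge\eta\}=\{\mathcal M_\eta v=v\}$ is closed. Let $\sigma=T\wedge\inf\{t\ge0:Y_t\in I\}$.

**Lemma 3.1.** *Under Assumption 2.1, $v(x)=\mathbb EZ_\sigma$.*

**Proof:** For $\varepsilon>0$ and a given strategy, put
$$\sigma_\varepsilon=T\wedge\inf\{t:(v-\mathcal M_\eta v)(Y_t)\le\varepsilon\},\qquad\theta=\sigma_\varepsilon\wedge\inf\{t:|\xi_t|>\eta\}.$$
On $\{\theta<\sigma_\varepsilon\}$ we have $\theta\le\tau$ and $|\xi_\theta|>\eta$. Since $f,v\ge0$, (3.4) gives
$$J\le\mathbb EZ_\theta-\varepsilon\,\mathbb E[e^{-\rho\theta};\theta<\sigma_\varepsilon].$$
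By (3.3), the last expectation tends to zero along a maximising sequence. Also $|Z_\theta-Z_{\sigma_\varepsilon}|\le Ce^{-\rho\theta}1_{\{\theta<\sigma_\varepsilon\}}$. Therefore $v(x)=\mathbb EZ_{\sigma_\varepsilon}$.

As $\varepsilon\downarrow0$, the times $\sigma_\varepsilon$ increase to some $\bar\sigma\le\sigma$. By quasi-left-continuity, $Y_{\sigma_\varepsilon}\to Y_{\bar\sigma}$ a.s. on $\{\bar\sigma<\infty\}$. On $\{\bar\sigma<T\}$ this forces $Y_{\bar\sigma}\in I$. Thus $\bar\sigma=\sigma$, and bounded convergence completes the proof. □

## 4 Existence

Except in the proof of Proposition 2.2, Assumption 2.1 holds throughout this section.

### 4.1 The price of the constraint

Let $v^h$ be the value function for the domain $S^h$. Since $f\ge0$, it is nondecreasing in $h$. Copying a strategy gives
$$v^h(x')\ge v(x)-\ell h/\rho\qquad\text{if }|x-x'|\le h.\tag{4.1}$$
With $h$ running through the sequence $1/n$, define the Borel function
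$$p(x)=\frac\ell\rho+\liminf_{h\downarrow0}\frac{v^h(x)-v(x)}h\in[0,\infty].$$
We shall see that $p$ is large at small rescues and that, after discounting, it is a supermartingale along the controlled process.

**Lemma 4.1.** *If $v(x)>0$ and $\mathbb P_x(T=0)=1$, then $p(x)\ge c'(R(x))$.*

**Proof:** Fix $r>R(x)$. For $h<\eta$, take a strategy with $J\ge v(x)-h^2$. Put
$$\theta=\inf\{t:|\xi_t|>h\},\qquad A=\{\theta\le\tau,\ \theta<\infty,\ |\xi_\theta|<r\}.$$
Before $\theta\wedge\tau$, the process $Y$ stays in $S^h$. Its exit time from $S^h$ tends to $0$ a.s. as $h\downarrow0$, because $S$ is closed and $T=0$. Thus (3.4) yields
$$v(x)\le v(x)\,\mathbb P(A)+(\mathcal M_rv(x))^+(1-\mathbb P(A))+o(1).$$
Since $(\mathcal M_rv(x))^+<v(x)$, it follows that $\mathbb P(A)\to1$.

On $\{\theta\le\tau,\ \theta<\infty\}$, consider the impulse $\xi_\theta$ shortened by $h$. By (3.1) for $v^h$, (4.1) and concavity,
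$$v^h(Y_\theta)\ge v(Y_\theta+\xi_\theta)-\ell h/\rho-c(|\xi_\theta|)+h\,c'(|\xi_\theta|).$$
Apply (3.3) for $v^h$ at $\theta\wedge\tau$ and compare with (3.4). This gives
$$v^h(x)\ge v(x)-h^2-\ell h/\rho+h\,c'(r)\,\mathbb E[e^{-\rho\theta};A].$$
Hence $p(x)\ge c'(r)$. Now let $r\downarrow R(x)$. □

Choose a Borel map $\zeta(\cdot)$ that attains the maximum defining $R$. The *canonical rule* is as follows. Wait until the time $\sigma$, and let $y$ be the current state. If $v(y)=0$, give up, that is, never intervene again. Otherwise apply $\zeta(y)$ and repeat.

Write $y_n$ and $x_n$ for the states before and after the $n$th impulse. Let $\tau^{(r)}$ be the time of the first impulse of length at most $r$. At this stage, null impulses and accumulation have not been excluded.

**Proposition 4.2.** *If $p(x)<\infty$, the canonical rule is an optimal strategy from $x$, and*
$$\mathbb Ee^{-\rho\tau^{(r)}}\le p(x)/c'(r),\qquad0<r<\eta.\tag{4.2}$$

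**Proof:** Put $D=v^h-v\ge0$. Lemma 3.1, together with (3.3) and (3.1) for $v^h$, gives
$$D(x)\ge\mathbb E[e^{-\rho\sigma}D(Y_\sigma)],\qquad D(y)\ge D(y+\zeta(y)).$$
By Fatou's lemma, $p$ satisfies the same inequalities. So $e^{-\rho\tau_n}p(y_n)$ is a nonnegative supermartingale with mean at most $p(x)$.

If $|\zeta_n|<\eta$, then $y_n\notin I$, so $\tau_n$ is an exit time. By the strong Markov property, $\mathbb P_{y_n}(T=0)=1$ a.s. on this event. Lemma 4.1 gives $p(y_n)\ge c'(|\zeta_n|)$, and optional stopping proves (4.2).

Let $\bar\tau$ be the time of giving up. Iterating Lemma 3.1 gives
$$v(x)=\mathbb E\Big[\int_0^{\tau_n\wedge\bar\tau}e^{-\rho t}f(X_t)\,dt-\sum_{j\le n}e^{-\rho\tau_j}c(|\zeta_j|)+e^{-\rho\tau_n}v(x_n)\Big].\tag{4.3}$$
In particular, the expected total cost is at most $\|f\|_\infty/\rho$.

On $\{\sup_n\tau_n<\infty\}$ we therefore have $\zeta_n\to0$, and so $\tau^{(r)}\le\sup_n\tau_n$ for every $r$. By (4.2) and (A3), this event is null. Thus the rule is a strategy. It keeps $X$ in $S$ before $\bar\tau$, so letting $n\to\infty$ in (4.3) proves optimality. □

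### 4.2 Finiteness of the price

If $S$ is as in Theorem 2.1(ii), there is a vector $\nu$ with $S^h+h\nu\subset S$ for all $h>0$. Copying strategies gives
$$v^h(x)\le v(x+h\nu)+\ell|\nu|h/\rho.\tag{4.4}$$

**Lemma 4.3.** *Let $S$ be such a set and $c(r)=r^q$. There is an integer $N$, depending only on $q$, $|\nu|$ and an upper bound for $\ell/\rho$, such that for $p(x)<\infty$ and $r\le1/N$ the canonical rule satisfies*
$$\mathbb E\sum_je^{-\rho\tau_j}1_{\{r/2<|\zeta_j|\le r\}}\le2N.$$

**Proof:** Let $\theta$ be the time of the $N$th impulse in this range. Omit the first $N$ such impulses. The path changes by at most $h=Nr\le1$, so it stays in $S^h$ before $\tau$. By (4.4) and (3.1),
$$N(r/2)^q\,\mathbb Ee^{-\rho\theta}\le v^h(x)-v(x)+\ell h/\rho\le C(Nr)^q .$$
For large $N$, this gives $\mathbb Ee^{-\rho\theta}\le\frac12$. Restart after each block of $N$ such impulses and sum the geometric series. □

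**Proof of Theorem 2.1:** (i) The monotone function $h\mapsto v^h(x)$ has a finite derivative at almost every $h_0$. Since $(S^{h_0})^h=S^{h_0+h}$, Proposition 4.2 applies to the domain $S^{h_0}$.

(ii) For every ball $B$, boundedness of $v$ gives $\int_B(v(x+h\nu)-v(x))\,dx\le Ch$. By (4.4) and Fatou's lemma, $p$ is locally integrable, hence finite almost everywhere.

Now let $x\notin S$. If $v(x)=0$, doing nothing is optimal. Otherwise $R(x)>0$ by (3.2). For $x_1=x+\zeta(x)$,
$$v(x_1+h\nu)\le v(x)+c(R(x)+h|\nu|)\le v(x_1)+h|\nu|\,c'(R(x)).$$
Thus $p(x_1)<\infty$, and Proposition 4.2 applies after the first impulse.

Finally, let $c(r)=r^q$ and $p(x)<\infty$. By Lemma 4.3 and (4.2), for small $r$ the expected discounted number of impulses with length in $(r/2,r]$ is at most $(2N+1)p(x)r^{1-q}/q$. This is summable over dyadic $r$. The longer impulses are controlled by their total cost. □

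**Proof of Proposition 2.2:** We use the function $U$ and the facts (F1), (F3) of the Appendix. Doing nothing earns $U(x)/\rho$, so $v(0)\ge U(x)/\rho-c'(0)x>0$ for small $x$. By (3.3) and (F3), doing nothing is not optimal from any $x\ge0$.

Suppose an optimal strategy exists. Merge simultaneous impulses, and drop null impulses and impulses at the time of ruin. Then $\mathbb P(\tau_1<\infty)>0$. By (F3), each impulse ends in $(0,\infty)$, and $X$ stays bounded away from $0$ until the next impulse or ruin. Hence
$$\theta_h=\inf\{t\in[\tau_1,\tau):X_t<h\}\to\infty\quad\text{a.s. as }h\downarrow0.$$

On $\{|\zeta_1|>h\}$, shorten the first impulse by $h$ and make up the difference at $\theta_h$. Ruin comes no earlier. The saving is at least $h\,\mathbb E[e^{-\rho\tau_1}c'(|\zeta_1|);|\zeta_1|>h]$, which exceeds a positive multiple of $h$ for small $h$. The additional cost is at most $c'(0)h\,\mathbb Ee^{-\rho\theta_h}=o(h)$. This contradicts optimality. □

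## 5 Size of the rescue

Assumption 2.2 holds throughout this section.

### 5.1 Preliminaries

The Appendix defines a distribution function $U$, a decreasing function $\mu$ and a random variable $\overline L\ge0$. They satisfy $U(x)\sim C_1x^\gamma$ and $\mu(y)\sim C_2y^{-1-\gamma}$ at zero. Put
$$K(x,y)=\int_0^x\big(\mu(y)-\mu(y+x-s)\big)\,U(ds)\ge0,\qquad\mathcal Km(x)=\int_0^\infty K(x,y)m(y)\,dy,$$
and
$$k(w)=\frac{\sin\pi\gamma}\pi\,\frac{w^{-1-\gamma}}{1+w}.$$
Lemma 7.1 shows that
$$xK(x,xw)\le Ck(w),\qquad\lim_{x\downarrow0}xK(x,xw)=k(w),\qquad\int_0^\infty K(x,y)\,y\,dy\le x.\tag{5.1}$$
Euler's beta integral gives
$$\int_0^\infty k(w)w^z\,dw=\frac{\sin\pi\gamma}{\sin\pi(z-\gamma)},\qquad\gamma<\operatorname{Re}z<1+\gamma.\tag{5.2}$$

**Lemma 5.1.** *Let $u$ be bounded and continuous, and let $g$ be bounded and Lipschitz. Suppose that*
$$u(x)=\mathbb E_x\Big[\int_0^Te^{-\rho t}g(Y_t)\,dt+e^{-\rho T}u(Y_T)\Big],\qquad x>0.$$
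*Put $m(y)=u(0)-u(-y)$. Then for $x>0$,*
$$u(x)-u(0)=\int_0^x\Theta(x-s)\,U(ds),\quad\Theta(t)=\frac1\rho\mathbb Eg(t+\overline L)-u(0)-\int_0^\infty m(y)\mu(y+t)\,dy.\tag{5.3}$$
*If $u$ is $q$-Hölder and $q>\gamma$, then*
$$|u(x)-u(0)-\mathcal Km(x)|\le x\operatorname{Lip}(g)/\rho.\tag{5.4}$$

**Proof:** For (5.3), apply (7.1) to $u-u(0)$ and $g-\rho u(0)$. Under the Hölder condition, $\Theta$ is continuous at $0$ and $u(x)-u(0)=o(U(x))$. Hence $\Theta(0)=0$. Replacing $\Theta$ by $\Theta-\Theta(0)$ in (5.3) gives (5.4). □

By (S3), we may take $\eta=\bar r$. Since $v<2/\rho=c(\bar r)$, we have $R<\bar r$ and $I=\emptyset$. Lemma 3.1 now shows that Lemma 5.1 applies with $u=v$ and $g=f$. For $x,y\ge0$ write
$$n(x)=v(x)-v(0),\qquad m(y)=v(0)-v(-y).$$
By (3.1) and (3.2),
$$|n(x)|\le x^q,\qquad0\le m(y)\le y^q,\qquad m(y)=\min\Big\{v(0),\ \min_{a\ge0}\big((y+a)^q-n(a)\big)\Big\}.$$
Thus $m$ is concave and nondecreasing. A target $a$ for $y$ is characterised by
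$$(y+a)^q=m(y)+n(a).\tag{5.5}$$

### 5.2 Bounds and convergence

**Proof of Theorem 2.3(i):** Copying a strategy from a higher starting point gives $n(x)\ge-\ell x/\rho$. If $\int m\mu\,dy=\infty$, then (5.3) would give $n(x)/U(x)\to-\infty$, which is impossible. So $\int m\mu\,dy<\infty$, and monotonicity of $m$ yields $m(y)\le Cy^\gamma$ for $y\le1$.

Also $n(a)\le Ca^\gamma$, since $\Theta$ is bounded above. For $y+a\le1$, (5.5) therefore gives $(y+a)^q\le C(y+a)^\gamma$. As $q<\gamma$, this bounds $y+a$ from below. □

**Proof of Theorem 2.3(ii) and (iii):** All constants in Steps 1 and 2 are independent of $f\in\mathcal B$. Taking a fixed small $x$ in $v(0)\ge U(x)/(2\rho)-x^q$ bounds $v(0)$ away from zero. So targets exist for all $y<y_1$, for some uniform $y_1>0$.

**Step 1 (upper bound).** Let $a$ be a target for $y$, and put $r=y+a<\bar r$. For every $z\ge0$, concavity gives
$$m(z)\le(z+a)^q-n(a)\le m(y)+qr^{q-1}(z-y).\tag{5.6}$$
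Hence $m(z)\le\min(z,y)^q+qr^{q-1}z$. By (5.1), $K(a,z)\le Ca^\gamma z^{-1-\gamma}$. Using (5.4) and the last inequality in (5.1), we obtain
$$n(a)\le Ca^\gamma y^{q-\gamma}+qr^{q-1}a+\ell a/\rho\le Cr^\gamma y^{q-\gamma}+\tfrac{1+q}2\,r^q,$$
where the second inequality uses (S3). Since $m(y)\le r^\gamma y^{q-\gamma}$, (5.5) implies $r\le Cy$.

**Step 2 (lower bound).** Taking $z=0$ in (5.6) gives $m(y)\ge qr^{q-1}y\ge y^q/C$ for $y<y_1$. By (5.1) and (5.4), there are $b,x_1>0$ with $n(x)\ge bx^q$ for $x\le x_1$.

Compare a target $a$ for $y$ with the point $ty$, where $0<t\le x_1/\bar r$:
$$a^q\ge n(a)\ge n(ty)-(y+ty)^q+(y+a)^q\ge(bt^q-t)y^q.$$
A fixed small $t$ gives $a\ge y/C$.

**Step 3 (the limit).** Let $\underline m,\overline m$ be the lower and upper limits of $m(y)/y^q$ at zero, and define $\underline n,\overline n$ likewise. By (5.1), (5.2), (5.4) and Fatou's lemma,
$$\kappa\underline m\le\underline n\le\overline n\le\kappa\overline m.\tag{5.7}$$
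Put $s=1/(1-q)$. For $0\le B\le1$, differentiation shows that
$$H(B):=\inf_{t\ge0}\big((1+t)^q-Bt^q\big)=(1-B^s)^{1/s}.$$
For $B<1$, the only minimiser is $t=B^s/(1-B^s)$. For $B=1$, there is none.

Suppose $\underline n=\overline n=B$. Every limit point of the bounded ratio $a(y)/y$ is then a minimiser. Thus $B<1$ and $\underline m=\overline m=H(B)$. By (5.7), $B=\kappa H(B)$, so $a(y)/y\to\kappa^s=\lambda$.

Conversely, suppose $a(y)/y$ converges. By (5.6), $m'(y)=q(y+a(y))^{q-1}$ for almost every small $y$. Hence $\underline m=\overline m$, and (5.7) returns us to the previous case. This proves (ii).

**Step 4 (convergence).** The formula for $m$ and the bound $a\le Cy$ give $\overline m\le H(\underline n)$ and $\underline m\ge H(\overline n)$. With (5.7),
$$\overline n^{\,s}\le\lambda(1-\underline n^{\,s}),\qquad\underline n^{\,s}\ge\lambda(1-\overline n^{\,s}).$$
Subtracting gives $\overline n^{\,s}-\underline n^{\,s}\le\lambda(\overline n^{\,s}-\underline n^{\,s})$. If $q>2\gamma$, then $\lambda<1$, so $\underline n=\overline n$. Step 3 now proves (iii). □

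### 5.3 Oscillation

We perturb $f$ at a very small scale. The normalised response of $v$ is bounded, because few impulses occur at any one scale. If the targets stayed close to $\lambda y$, that response would be close to an unbounded solution of a convolution equation.

Define
$$\chi(z)=\lambda^z\,\frac{\sin\pi\gamma}{\sin\pi(\gamma-z)}.$$
Under (O), Lemma 7.2 provides $z_*$ with $\chi(z_*)=1$ and $0<\operatorname{Re}z_*<q$. That lemma also proves the last two sentences of Theorem 2.3.

**Proof of Theorem 2.3(iv):**

**Step 1 (the linear equation).** The roots of $\chi=1$ are countable. So we can choose $\beta$ with $\max(\gamma,\operatorname{Re}z_*)<\beta<q$ such that $\chi\ne1$ on the line $\operatorname{Re}z=\beta$. For Borel functions on $(0,\infty)$, put
$$\|b\|=\sup_{y>0}y^{-\beta}|b(y)|,\qquad Pb(y)=\int_0^\infty k(w)\,b(\lambda yw)\,dw .$$
Acting on $t\mapsto e^{-\beta t}b(e^t)$, the operator $P$ is convolution with an integrable function. By (5.2), its Fourier multiplier is $-\chi(\beta+i\,\cdot)$.

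Wiener's lemma states that if $\phi\in L^1(\mathbb R)$ and its Fourier transform never equals $-1$, then $\delta_0+\phi$ has a convolution inverse of the same form. Hence $1+P$ is boundedly invertible on the space $\{\|b\|<\infty\}$.

Write $\hat b(z)=\int_0^\infty b(y)y^{-z-1}dy$. Fix a real $\varphi\in C_c^\infty(1,2)$ with $\hat\varphi(z_*)\ne0$, and put
$$b_*=(1+P)^{-1}\varphi(\lambda\,\cdot).$$
The function $b_*$ is unbounded. Otherwise $\hat b_*$ would be analytic in $0<\operatorname{Re}z<\beta$, and Fubini's theorem would give
$$(1-\chi(z))\,\hat b_*(z)=\lambda^z\hat\varphi(z),\qquad\gamma<\operatorname{Re}z<\beta .$$
Analytic continuation to $z_*$ contradicts the choice of $\varphi$.

**Step 2 (a bounded response).** Let $\varphi_\varepsilon=\varphi(\cdot/\varepsilon)$, extended by zero. The function $(\rho-\mathcal L)\varphi_\varepsilon$ is bounded and Lipschitz. Suppose that both $f$ and
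$$\tilde f=f+h(\rho-\mathcal L)\varphi_\varepsilon,\qquad h>0,$$
belong to $\mathcal B$. Let $v,\tilde v$ be their value functions, and put $g=(\tilde v-v)/h$. We claim that
$$\|g\|_\infty\le C_0\tag{5.8}$$
for all small $\varepsilon$, with $C_0$ independent of $f$, $h$ and $\varepsilon$.

For almost every $x$, Proposition 4.2 applies to both problems. Use each canonical rule in the other problem. This bounds $g(x)$ above and below by the respective values of
$$\mathbb E\int_0^\tau e^{-\rho t}(\rho-\mathcal L)\varphi_\varepsilon(X_t)\,dt=\varphi_\varepsilon(x)+\mathbb E\sum_je^{-\rho\tau_j}\varphi_\varepsilon(x_j).$$
The equality is Dynkin's formula, since the state is nonpositive before each impulse and at ruin. By part (ii), an impulse ending in $(\varepsilon,2\varepsilon)$ has length in $[\varepsilon,C\varepsilon]$. Lemma 4.3 bounds the sum, and continuity of $g$ proves (5.8).

Set $b(y)=g(-\varepsilon y)-g(0)$. Then $|b|\le2C_0$. Also $\|b\|<\infty$, because $g$ is $q$-Hölder. By Lemma 3.1 and Dynkin's formula, $g-\varphi_\varepsilon$ satisfies the hypothesis of Lemma 5.1 with zero source. Therefore
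$$g(x)-g(0)=\varphi(x/\varepsilon)-\int_0^\infty K(x,z)\,b(z/\varepsilon)\,dz,\qquad x>0.\tag{5.9}$$

**Step 3 (instability).** For $0<y_0\le\delta<1$, let $\mathcal E(\delta,y_0)$ be the set of $f\in\mathcal B$ for which every $y\le y_0$ has a target $a$ with $|a/y-\lambda|\le\delta$. This set is closed in $\mathcal B$, since $v$ depends continuously on $f$ in the supremum norm. We show that, for one fixed small $\delta$, it has empty interior for every $y_0$.

Suppose $f$ is an interior point. Given $\varepsilon$, choose $h$ so small that $\tilde f\in\mathcal E(\delta,y_0)$. For $\varepsilon y\le y_0$, let $a$ and $\tilde a$ be such targets for the deficit $\varepsilon y$ in the two problems. Each is feasible in the other problem, so
$$g(a)\le g(-\varepsilon y)\le g(\tilde a).$$
By the intermediate value theorem, $g(-\varepsilon y)=g(\lambda'\varepsilon y)$ for some $\lambda'$ with $|\lambda'-\lambda|\le\delta$. Equation (5.9) becomes
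$$b(y)=\varphi(\lambda'y)-\int_0^\infty\lambda\varepsilon y\,K(\lambda'\varepsilon y,\lambda\varepsilon yw)\,b(\lambda yw)\,dw .$$
As $\delta\downarrow0$, the kernel here tends to $k$ in $L^1(w^\beta dw)$, uniformly for $\varepsilon y\le\delta$ and $|\lambda'-\lambda|\le\delta$. This follows from (5.1), dominated convergence, and continuity of dilations in that space. Moreover, $|\varphi(\lambda'y)-\varphi(\lambda y)|\le C\delta y^\beta$. Hence
$$|b(y)+Pb(y)-\varphi(\lambda y)|\le o_\delta(1)\,(1+\|b\|)\,y^\beta,\qquad y\le y_0/\varepsilon,$$
where $o_\delta(1)$ does not depend on $f$, $y_0$, $h$ or $\varepsilon$.

For $y>y_0/\varepsilon$ and small $\varepsilon$, we have $\varphi(\lambda y)=0$ and
$$y^{-\beta}|b(y)+Pb(y)|\le2C_0y^{-\beta}+(1+\|b\|)\int_0^\infty k(w)\min\{2C_0y^{-\beta},(\lambda w)^\beta\}\,dw .$$
For fixed $y_0$, this is $o_\varepsilon(1)(1+\|b\|)$. Applying $(1+P)^{-1}$ gives
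$$\|b-b_*\|\le\big(o_\delta(1)+o_\varepsilon(1)\big)\big(1+\|b_*\|+\|b-b_*\|\big).$$
The last term is finite and can be absorbed.

By Step 1, there is $y_*$ with $|b_*(y_*)|>2C_0+1$. Fix $\delta$ small, independently of $f$ and $y_0$, and then take $\varepsilon$ small. We obtain $|b(y_*)-b_*(y_*)|<1$, which contradicts $|b|\le2C_0$.

**Step 4 (category).** If some choice of targets makes $a(y)/y$ converge, its limit is $\lambda$ by part (ii). Then $f\in\mathcal E(\delta,1/j)$ for some integer $j\ge1/\delta$. By Step 3 and Baire's theorem, the complement of the union of these sets is a dense $G_\delta$ in $\mathcal B$. □

## 6 Conclusion

In the settings of Theorem 2.1, an infinite marginal cost at zero replaces the fixed cost as a guarantee against accumulation. It does not guarantee a minimal impulse size. Under Assumption 2.2, that property is lost as $q$ passes $\gamma$, and the ratio of buffer to deficit can then either converge or oscillate.

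The phase diagram is not complete. We have not treated $q=\gamma$, nor decided convergence for $\gamma<q\le2\gamma$ when (O) fails. The category argument does not tell whether the particular profit rate $f\equiv1$ oscillates, or whether the oscillations are asymptotically periodic in $\log y$.

## 7 Appendix

Assume (S1), and let $c_-|z|^{-1-\alpha}$ be the Lévy density on $z<0$. Let $\mathbf e$ be an independent exponential time of rate $\rho$. Put
$$\overline L=\sup_{t\le\mathbf e}L_t,\qquad\underline L=\inf_{t\le\mathbf e}L_t,\qquad U(x)=\mathbb P(-\underline L\le x)=1-\mathbb E_xe^{-\rho T}.$$
We use the following classical facts; see [4, Chapters III, VI and VIII].

- (F1) As $x\downarrow0$, both $x^{-\gamma}U(x)$ and $x^{\gamma-\alpha}\mathbb P(\overline L\le x)$ have finite positive limits. If $-L$ is a subordinator, then $\overline L=0$ and $\gamma=\alpha$.
- (F2) The variable $L_{\mathbf e}-\underline L$ is independent of $\underline L$ and has the law of $\overline L$.
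- (F3) From $x=0$, we have $T=0$ a.s. From $x>0$, we have $T<\infty$ and $\inf_{t<T}Y_t>0$ a.s., and $-Y_T/x$ has density $\pi^{-1}\sin(\pi\gamma)\,w^{-\gamma}(1+w)^{-1}$ on $(0,\infty)$.

Define $\mu(y)=(c_-/\rho)\,\mathbb E(y+\overline L)^{-1-\alpha}$. By (F2) and the compensation formula, for bounded Borel $g,u$ and $x>0$,
$$\mathbb E_x\Big[\int_0^Te^{-\rho t}g(Y_t)\,dt+e^{-\rho T}u(Y_T)\Big]=\int_0^x\Big[\frac1\rho\mathbb Eg(x-s+\overline L)+\int_0^\infty u(-y)\,\mu(y+x-s)\,dy\Big]U(ds).\tag{7.1}$$

**Lemma 7.1.** *The three assertions in (5.1) hold.*

**Proof:** Integration by parts and (F1) give $\mu(y)\sim C_2y^{-1-\gamma}$ at zero. They also give the global bounds $\mu(y)\le Cy^{-1-\gamma}$ and $0\le-\mu'(y)\le Cy^{-2-\gamma}$. Therefore
$$K(x,y)\le Cx^\gamma y^{-1-\gamma}\min(1,x/y),$$
which is the first assertion.

As $x\downarrow0$, we have $xU(x)\mu(xw)\to C_1C_2w^{-1-\gamma}$ and
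$$x\int_0^x\mu(xw+x-s)\,U(ds)\to C_1C_2\int_0^1\frac{\gamma s^{\gamma-1}\,ds}{(w+1-s)^{1+\gamma}}=C_1C_2\frac{w^{-\gamma}}{1+w}.$$
By (7.1), the left side is the density of $\mathbb E_x[e^{-\rho T};-Y_T/x\in dw]$. By scaling, this measure converges in total variation to the law in (F3). Thus $C_1C_2=\pi^{-1}\sin\pi\gamma$. Subtracting the two limits gives $k(w)$.

Finally, put $\bar\mu(u)=\int_u^\infty\mu(y)\,dy$. Then $\int_0^\infty y(\mu(y)-\mu(y+t))\,dy=\int_0^t\bar\mu(u)\,du$. By Fubini's theorem and (7.1),
$$\int_0^\infty K(x,y)\,y\,dy=\int_0^x\!\int_0^u\bar\mu(u-s)\,U(ds)\,du=\int_0^x\mathbb E_ue^{-\rho T}\,du\le x.\qquad\square$$

**Lemma 7.2.** *Let $\gamma<q<1$. Under (O), the equation $\chi(z)=1$ has a root with $0<\operatorname{Re}z<q$. Condition (O) holds for $q$ sufficiently close to $\gamma$, and for all such $q$ if $\gamma\ge4/5$.*

**Proof:** On $(\gamma-1,\gamma)$, the function $\chi$ is strictly log-convex, and $\chi(q-1)=\chi(0)=1$. So $\chi>1$ on $(0,\gamma)$ and $\chi\ge1$ on $(\gamma-1,q-1]$. Since $\chi(z)=-\lambda\chi(z-1)$ and $\lambda>1$, we also have $|\chi|>1$ on $(\gamma,q]$. Consequently
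$$\sinh^2\pi t(u)=\lambda^{2u}\sin^2\pi\gamma-\sin^2\pi(\gamma-u)$$
defines a continuous function $t$ on $[0,q]$, with $t(0)=0$, $t>0$ on $(0,q]$ and $t(q)=\omega$. Along the path $z=u+it(u)$ we have $|\chi|=1$.

On this path, $\sin\pi(\gamma-z)$ has positive real part for $u<\gamma$ and negative real part for $u>\gamma$. At $u=\gamma$ it lies on the negative imaginary axis. Its continuous argument therefore runs from $0$ to
$$-\pi+\arctan\big(\cot\pi(q-\gamma)\tanh\pi\omega\big).$$
The argument of $\lambda^z$ runs from $0$ to $\omega\log\lambda$. By (O), the argument of $\chi$ ends above $2\pi$. It thus equals $2\pi$ at some $u\in(0,q)$, which gives the root.

For (O), it suffices that $\lambda>1$ and $\omega\log\lambda\ge3\pi/2$. Note that
$$\sinh\pi\omega=\sqrt{1-\lambda^{-2}}\;\lambda^q\sin\pi\gamma.$$
As $q\downarrow\gamma$, both $\lambda$ and $\omega$ tend to infinity.

If $\gamma\ge4/5$, put $b=\cot\pi(1-\gamma)>1.37$. Concavity of $\log\sin$ gives $\log\lambda\ge\pi b>4.3$. Hence
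$$\sinh\pi\omega\ge0.99\,e^{0.8\pi b}(1+b^2)^{-1/2}>18,$$
the middle expression being increasing in $b$. So $\omega>1.14$ and $\omega\log\lambda>4.9>3\pi/2$. □
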